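# Non-Gaussian limits for the sphericity test with large-dimensional observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the null limits of the likelihood ratio statistic and of John's statistic for sphericity when the dimension is proportional to the sample size and the coordinates of the real observations may be dependent. The assumptions concern only two scalars: the squared length of an observation and the inner product of two observations. Each limit is the sum of a normal variable and an explicit series of independent, possibly noncentral, chi-square variables. Independent coordinates give back the normal limits of Wang and Yao, whereas a chi-square term appears already for a mixture of two normal populations. We construct critical values that are asymptotically exact throughout this class and compute the powers against spiked alternatives. The results rest on a limit theorem for all analytic linear spectral statistics.

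**Contents.** 1. Introduction. 2. Large-dimensional corrections. 3. Examples. 4. Asymptotic powers under a spiked alternative. 5. Additional proofs. 6. Concluding remarks. Appendix A. A limit theorem for linear spectral statistics.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations from a centered population in $\mathbb R^p$ with covariance matrix $\Sigma_p$. We wish to test $H_0:\Sigma_p=\sigma^2I$, with $\sigma^2$ unknown. Write $\ell_1,\dots,\ell_p$ for the eigenvalues of $S_n=n^{-1}\sum_jY_jY_j^T$ and $\bar\ell$ for their average. The likelihood ratio test (LRT) and John's test reject for large values of
$$
\mathcal L_n=-\sum_{i}\log(\ell_i/\bar\ell),\qquad U=\frac1p\sum_i(\ell_i/\bar\ell-1)^2 .
$$

Ledoit and Wolf [1] found the limit of $U$ for normal data when $p/n\to y$. Using the CLT for linear spectral statistics [2, 3], Wang and Yao [4] treated i.i.d. coordinates with standardized fourth moment $3+\beta$. For real data their main results are
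$$
\mathcal L_n+(p-n)\log(1-p/n)-p\Rightarrow N\big(-\tfrac12\log(1-y)+\tfrac12\beta y,\ -2\log(1-y)-2y\big)\tag{1.1}
$$
for $y<1$, and
$$
nU-p\Rightarrow N(1+\beta,4).\tag{1.2}
$$

The null hypothesis, however, only makes the coordinates uncorrelated, and several authors have relaxed their independence. Guédon, Lytova, Pajor and Pastur [5] proved a CLT for unconditional vectors with prescribed expansions of the mixed fourth moments. Lytova [6] studied tensor products, and Hu, Li, Liu and Zhou [7] studied elliptical populations. Li and Yao [8] showed that (1.2) fails for scale mixtures. Closest to our problem, Yin and Zhou [9] allow a structured fourth-order correction to the covariance of quadratic forms and apply their theorem to sphericity testing. These works impose a structure on the dependence, and their limits are normal.

We impose no such structure. Under a moment bound and a Lindeberg-type condition on each of $|Y_1|^2$ and $Y_1^TY_2$, we identify every subsequential limit of both statistics. In general these limits are not normal, so adjusting the mean and variance in (1.1) and (1.2) cannot give the right level. We therefore also give a data-driven calibration with no tuning parameter.

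John's statistic is essentially a degenerate U-statistic, and chi-square mixtures are known to approximate high-dimensional statistics of that type [10]. The main new point is the limit of the LRT and of general spectral statistics. The normal part of this limit has a variance of log-determinant form, as in the CLT for a deterministic variance profile [11].

The proof adds the observations one at a time while moving the spectral parameter. This device comes from the method of characteristics [12] and the barrier method [13]. We also adapt the Cauchy–Schwarz argument with imaginary parts from [14], and we exclude outlying eigenvalues with smooth test functions as in [15].

Section 2 states the limits and the calibration. Sections 3 and 4 give examples and powers. Section 5 derives the remaining claims from the general theorem of the Appendix, and Section 6 records the scope of the results.

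## 2. Large-dimensional corrections

Let $Y_j=\Sigma_p^{1/2}X_j$, where the $X_j$ are independent copies of a vector $X\in\mathbb R^p$ with $\mathbb EXX^T=I$. The law of $X$ may change with $p$. Throughout, $y_n=p/n\to y\in(0,\infty)$, and $F^y$ is the Marčenko–Pastur law. By scale invariance we take $\Sigma_p=I$ under $H_0$.

Put $r=|X|^2-p$ and let $X'$ be an independent copy of $X$. We assume, for every $\varepsilon>0$:

**(C1)** $\mathbb Er^2=O(p)$ and $\mathbb E[r^2;\,|r|>\varepsilon p]=o(p)$.

**(C2)** $\mathbb E(X^TX')^4=O(p^2)$ and $\mathbb P(|X^TX'|>\varepsilon p)=o(p^{-2})$.

Give matrices the product $\langle A,B\rangle=\operatorname{tr}A^TB$. Let $\Gamma$ be the covariance operator of $XX^T$, so that $\langle A,\Gamma A\rangle=\operatorname{Var}(X^TAX)$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenmatrices by $e_1,e_2,\dots$. The parameters of the limits are defined by
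$$
\frac{\mathbb Er^2}{p}\to2+\beta,\quad \frac{\mathbb E(X^TX')^4}{p^2}\to\nu,\quad \frac{\lambda_k}p\to\gamma_k,\quad \frac{\operatorname{Cov}(r,X^Te_kX)}{\sqrt{p\lambda_k}}\to a_k .\tag{2.1}
$$
The last limit is required only if $\gamma_k>0$; otherwise we set $a_k=0$. Under (C1) and (C2) these sequences are bounded, so every subsequence has a further subsequence on which (2.1) holds.

Bessel's inequality gives $\sum a_k^2\le2+\beta$. Section A.1 shows that $\gamma_1\le1$ and $p^{-2}\sum\lambda_k^2\to\nu-1$. Hence $\sum_{k\ge1}\gamma_k^2\le\nu-1$. Also $\nu\ge3$, because $\Gamma$ has trace at least $p^2-p$ and rank at most $p(p+1)/2$.

Set $\gamma_0=1$ and, for $|u|<1$,
$$
V(u)=\frac12\Big(\nu-3\sum_{k\ge0}\gamma_k^2\Big)u^2-2\sum_{k\ge0}\{\log(1-\gamma_ku)+\gamma_ku\}=\sum_{l\ge2}V_lu^l .\tag{2.2}
$$
All the $V_l$ are nonnegative, and $V_2=\frac12(\nu-1-\sum_{k\ge1}\gamma_k^2)$. Below, $N,N_1,N_2,\dots,\xi_1,\xi_2,\dots$ are independent standard normal variables.

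### 2.1 The likelihood ratio test

**Theorem 2.1.** *Assume $H_0$, (C1), (C2), (2.1) and $y<1$. Then $\mathcal L_n+(p-n)\log(1-y_n)-p$ converges in law to*
$$
\begin{aligned}
\mathcal L_\infty={}&\frac{(2+\beta)y+\log(1-y)+V(y)}2+\sqrt{V(y)}\,N\\
&+\frac12\sum_{k\ge1}\Big\{\frac{y\gamma_k}{1-y\gamma_k}(\xi_k-a_k\sqrt y)^2+\log(1-y\gamma_k)\Big\}.
\end{aligned}
$$

If $\nu=3$ and $\gamma_1=0$, this is (1.1). If $\gamma_1>0$, the third cumulant is positive. Thus the limit is normal exactly when $\lambda_1=o(p)$.

The theorem follows from a joint limit, which is expressed through one random analytic function. Put
$$
\xi_0=\sum_{k\ge1}a_k\xi_k+\Big(2+\beta-\sum_{k\ge1}a_k^2\Big)^{1/2}N_1,\qquad \mathcal N(w)=\sum_{l\ge2}\sqrt{V_l}\,N_lw^l,
$$
and, for $|w|<1$,
$$
\begin{aligned}
\Phi(w)={}&w\xi_0-\frac{2+\beta}2w^2+\mathcal N(w)-\frac12V(w^2)-\frac12\log(1-w^2)\\
&-\frac12\sum_{k\ge1}\Big\{\frac{\gamma_kw^2(\xi_k-a_kw)^2}{1-\gamma_kw^2}+\log(1-\gamma_kw^2)\Big\}.
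\end{aligned}\tag{2.3}
$$
The last series converges locally uniformly almost surely, since it differs from $w^2\sum\gamma_k(\xi_k^2-1)$ by an absolutely convergent series.

**Lemma 2.1.** *Assume $H_0$, (C1), (C2) and (2.1). Let*
$$A_n=\sum\log\ell_i-pF^{y_n}(\log),\qquad B_n=\sum\ell_i-p,\qquad C_n=\sum\ell_i^2-p(1+y_n).$$
*Then, jointly, $B_n\Rightarrow\sqrt y\,\xi_0$, $\{C_n-2(1+y)B_n\}/y\Rightarrow-\Phi''(0)$ and, if $y<1$, $A_n\Rightarrow\Phi(\sqrt y)$.*

Section 5 contains the proof of the lemma.

*Proof of Theorem 2.1.* We have $pF^{y_n}(\log)=(p-n)\log(1-y_n)-p$ and $p\log\bar\ell=B_n+O_P(1/p)$. The centered statistic therefore equals $B_n-A_n+o_P(1)$. It converges to $\sqrt y\,\xi_0-\Phi(\sqrt y)$, which has the law of $\mathcal L_\infty$. ∎

### 2.2 John's test

**Theorem 2.2.** *Assume $H_0$, (C1), (C2) and (2.1). For every $y\in(0,\infty)$,*
$$
nU-p\Rightarrow J_\infty=1+\beta+\sum_{k\ge1}\gamma_k(\xi_k^2-1)+\Big\{2\Big(\nu-1-\sum_{k\ge1}\gamma_k^2\Big)\Big\}^{1/2}N .
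$$

As in (1.2), the limit does not involve $y$. Its variance is $2(\nu-1)\ge4$, so independent coordinates give the smallest variance in the class.

*Proof.* By Lemma 2.1, $B_n$ and $C_n$ are tight. Hence
$$
nU=n\,\frac{1+y_n+C_n/p}{(1+B_n/p)^2}-n=p+\frac{C_n-2(1+y)B_n}{y}+o_P(1).
$$
From (2.3), $-\Phi''(0)=1+\beta+\sum_{k\ge1}\gamma_k(\xi_k^2-1)-2\sqrt{V_2}N_2$. ∎

### 2.3 Critical values from the data

The limits have infinitely many unknown parameters, but these need not be estimated one by one. Let $\tilde Y_j=Y_j/\sqrt{\bar\ell}$. Define a vector $\mathbf r\in\mathbb R^n$ and an $n\times n$ matrix $K$ with zero diagonal by
$$
\mathbf r_j=\frac{|\tilde Y_j|^2-p}{n},\qquad K_{ij}=\frac{(\tilde Y_i^T\tilde Y_j)^2-|\tilde Y_i|^2-|\tilde Y_j|^2+p}{n^2}\quad(i\ne j).
$$
Put $\psi(u)=-\log(1-u)-u-u^2/2$ and $\hat s^2=2\psi(y_n)+2\operatorname{tr}\psi(K)$. Draw $\boldsymbol\xi\sim N(0,I_n)$ and $N$, independent of each other and of the data, and set
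$$
\begin{aligned}
J^*&=(|\mathbf r|^2+\boldsymbol\xi^TK\boldsymbol\xi)/y_n-1,\\
\mathcal L^*&=\hat sN+\tfrac12\big\{|\mathbf r|^2+\log(1-y_n)+\hat s^2+\log\det(I-K)+(\boldsymbol\xi-\mathbf r)^TK(I-K)^{-1}(\boldsymbol\xi-\mathbf r)\big\}.
\end{aligned}
$$
The variable $J^*$ is a multiplier bootstrap in the sense of [16]. Estimating the spectrum of a kernel by a matrix with zero diagonal follows [17].

**Theorem 2.3.** *Assume $H_0$, (C1) and (C2). The test that rejects when $nU-p$ exceeds the conditional $(1-\alpha)$-quantile of $J^*$ has size tending to $\alpha$. If $y<1$, then $\mathcal L^*$ is well defined with probability tending to one, and the same conclusion holds for $\mathcal L_n+(p-n)\log(1-y_n)-p$ and $\mathcal L^*$.*

The proof is in Section 5.

## 3. Examples

**(a) Independent coordinates.** Let the coordinates be i.i.d. from a fixed standardized law with fourth moment $3+\beta$. By the CLT and convergence of the means, $r^2/p$ and $(X^TX')^4/p^2$ are uniformly integrable. So (C1) and (C2) hold, with $\nu=3$. Since $\lambda_1=O(1)$, we recover (1.1) and (1.2).

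**(b) Latent regimes.** Given a random matrix $\Omega$, let $X\sim N(0,\Omega)$, where $\mathbb E\Omega=I$, $\operatorname{tr}\Omega=p$ and $\|\Omega\|\le C$. Then $\mathbb Er^4=O(p^2)$ and $\mathbb E(X^TX')^6=O(p^3)$, which give (C1) and (C2). For symmetric $A$,
$$\langle A,\Gamma A\rangle=2\,\mathbb E\operatorname{tr}(\Omega A)^2+\operatorname{Var}(\operatorname{tr}\Omega A).$$
Thus the $\gamma_k$ are the limiting eigenvalues of the covariance operator of $\Omega/\sqrt p$, and $a_k=0$.

For instance, let $\Omega=I\pm c\operatorname{diag}(I_{p/2},-I_{p/2})$ with a fair sign and $0<c\le1$. Then $\gamma_1=c^2$, $\gamma_2=0$, $\nu=3(1+c^4)$ and $\beta=2c^2$. With $D=-\log\{(1-y)(1-c^2y)\}$, the limits are the independent sums
$$
\mathcal L_\infty\sim\frac{c^2y}{2(1-c^2y)}\chi_1^2+N\big(D/2,\ 2D-2(1+c^2)y\big),\qquad J_\infty\sim c^2\chi_1^2+N(1+c^2,\ 4+4c^4).
$$

**(c) Tensor products.** Let $X$ be the tensor product of two independent vectors of $\sqrt p$ independent fair signs. Then $r=0$, $\mathbb E(X^TX')^6=O(p^3)$, $\nu=9$ and $\lambda_1=2\sqrt p$. Both limits are normal, but $J_\infty\sim N(-1,16)$, and the variance in (1.1) increases by $3y^2$.

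**(d) The tail condition in (C2) cannot be dropped.** With probability $1/p$ let $X=(\pm\sqrt p,0,\dots,0)$. Otherwise let $X=\sqrt{p/(p-1)}\,(0,\pm1,\dots,\pm1)$. All signs are independent and fair. Then $\mathbb EXX^T=I$, $r=0$ and $\mathbb E(X^TX')^4=O(p^2)$. Yet the first row of $S_n$ vanishes with probability tending to $e^{-1/y}$, and on that event $\mathcal L_n=\infty$.

## 4. Asymptotic powers under a spiked alternative

Suppose that all eigenvalues of $\Sigma_p$ equal one, except for fixed numbers $\mu_1,\dots,\mu_M>0$. The eigenvectors are arbitrary. The shifts found in [4] persist in our class.

**Proposition 4.1.** *Assume (C1), (C2) and (2.1). The powers of the LRT (for $y<1$) and of John's test, calibrated as in Theorem 2.3, tend to*
$$
\mathbb P\Big\{\mathcal L_\infty+\sum_i(\mu_i-1-\log\mu_i)>q_{\mathcal L}\Big\},\qquad \mathbb P\Big\{J_\infty+\frac1y\sum_i(\mu_i-1)^2>q_J\Big\},
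$$
*where $q_{\mathcal L}$ and $q_J$ are the $(1-\alpha)$-quantiles of $\mathcal L_\infty$ and $J_\infty$.*

## 5. Additional proofs

This section uses the notation and results of the Appendix.

### 5.1 Proof of Lemma 2.1

Apply Theorem A.1 to $x$, $(x-1-y)^2/y$ and $\log x$. At $x=1+y-\sqrt y(w+w^{-1})$, the last two equal
$$(w+w^{-1})^2\qquad\text{and}\qquad\log(1-\sqrt y\,w)+\log(1-\sqrt y/w).$$
Taking Laurent coefficients in (A.1) gives $\sqrt y\,\Phi'(0)=\sqrt y\,\xi_0$, $-\Phi''(0)$ and $\Phi(\sqrt y)$, respectively. ∎

### 5.2 Proof of Theorem 2.3

By passing to subsequences we may assume (2.1). Let $X_j$ denote the truncated vectors of Section A.1. With probability tending to one,
$$\tilde Y_i^T\tilde Y_j=X_i^T(I+D)X_j/\bar\ell,$$
where $D$ is deterministic, $\|D\|_1=O(1)$ and $\bar\ell=1+O_P(1/p)$. By (A.3),
$$\mathbb E(X^TDX')^4\le C\omega^2=o(n^2),\qquad \mathbb E(X^TDX)^2\le C\omega=o(n).$$
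Replacing $\tilde Y_j$ by $X_j$ therefore changes $K$ and $\mathbf r$ by $o_P(1)$ in Euclidean norm. After this replacement, $K_{ij}=h_{ij}/n^2$ with $h_{ij}=\langle Z_i,Z_j\rangle$.

Again by (A.3), $\mathbb Er^4=o(n^3)$, $\mathbb Eh_{12}^2=n^2\|\mathsf G\|_2^2$, and $\mathbb E[h_{12}^2\mid X_1]\le C\omega n^2=o(n^3)$. Together with the bound on $M_4$, this gives
$$
\mathbb Eh_{12}^4=o(n^6),\qquad \mathbb Eh_{12}^2h_{13}^2=o(n^5).\tag{5.1}
$$
Chebyshev's inequality now shows that, in probability,
$$
|\mathbf r|^2\to(2+\beta)y,\qquad \operatorname{tr}K^2\to y^2(\nu-1).\tag{5.2}
$$

For $g_k>0$ put $\mathbf u_k=(\langle e_k,Z_j\rangle/n)_{j\le n}$. Since $\mathbb E\langle e_k,Z_1\rangle^4=o(n^3)$, we have in probability
$$\mathbf u_k^T\mathbf u_l\to g_k1_{k=l},\qquad \mathbf u_k^T\mathbf r\to v_k,\qquad \max_j|\mathbf u_{kj}|\to0 .$$
Each kernel $\langle e_k,Z_i\rangle\langle e_k,Z_j\rangle$ satisfies (5.1). By Minkowski's inequality, so does $h^b_{ij}=\langle Z_i,(1-P)Z_j\rangle$ if $k_n$ grows slowly. The zero-diagonal matrix $K^b=(h^b_{ij}/n^2)$ then obeys
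$$
\mathbb E\operatorname{tr}(K^b)^4\le\operatorname{Tr}\mathsf B^4+2n^{-5}\mathbb E(h^b_{12}h^b_{13})^2+n^{-6}\mathbb E(h_{12}^b)^4\to0 .
$$
Thus $\|K-\sum_{k\le k_n}\mathbf u_k\mathbf u_k^T\|\to0$ in probability, and both matrices have tight Hilbert–Schmidt norms. Consequently, in probability,
$$
\|K\|\to g_1,\qquad \operatorname{tr}K^l\to\sum_{k\ge1}g_k^l\ \ (l\ge3),\qquad \mathbf r^TK^l\mathbf r\to y\sum_{k\ge1}g_k^la_k^2\ \ (l\ge1).\tag{5.3}
$$
If $y<1$, it follows that $I-K$ is positive definite with probability tending to one, and that
$$\hat s^2\to2\sum_{k\ge0}\psi(g_k)=V(y)-V_2y^2>0.$$

For a symmetric matrix $B$, the $l$-th cumulant of $\frac12(\boldsymbol\xi-\mathbf r)^TB(\boldsymbol\xi-\mathbf r)$ is
$$\tfrac12(l-1)!\,(\operatorname{tr}B^l+l\,\mathbf r^TB^l\mathbf r).$$
Take $B=K(I-K)^{-1}$ and expand in powers of $K$. By (5.2), the limit of $\operatorname{tr}K^2$ exceeds $\sum_{k\ge1}g_k^2$ by $2V_2y^2$. This excess adds $V_2y^2/2$ to the mean of $\mathcal L^*$, adds $V_2y^2$ to its variance, and leaves its higher cumulants unchanged. By (5.3), every conditional cumulant of $\mathcal L^*$ therefore converges in probability to that of $\mathcal L_\infty$. For $J^*$ the excess adds $4V_2$ to the variance, and we obtain the cumulants of $J_\infty$.

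Both limits have exponential moments, so the conditional laws converge weakly in probability. Both have continuous distribution functions. Theorems 2.1 and 2.2 complete the proof. ∎

### 5.3 Proof of Proposition 4.1

Put $D=\Sigma_p-I$ and $S=n^{-1}\sum X_jX_j^T$. For deterministic unit vectors $u$, the second bound in (A.11) shows that the spectral measure of $S$ at $u$ converges weakly in probability to $F^y$. The spectrum is bounded with probability tending to one, by Theorem A.1. By polarization,
$$
\operatorname{tr}DS\to\operatorname{tr}D,\qquad \operatorname{tr}DS^2\to(1+y)\operatorname{tr}D,\qquad \operatorname{tr}(DS)^2\to\operatorname{tr}D^2
$$
in probability. Up to $o_P(1)$, the variables $A_n$, $B_n$ and $C_n$ are thus shifted by $\log\det\Sigma_p$, $\operatorname{tr}D$ and $2(1+y)\operatorname{tr}D+\operatorname{tr}D^2$. This gives the stated shifts of the statistics. The replacement at the start of Section 5.2 needs only a bounded nuclear norm, so the critical values keep their null limits. ∎

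## 6. Concluding remarks

Under (C1) and (C2), the null limits still depend on the population only through its moments of order at most four. With dependent coordinates, however, a single kurtosis parameter no longer describes them. Each eigenvalue of $\Gamma$ of order $p$ contributes a chi-square variable, and the remaining eigenvalues act through $\nu$ and $\beta$.

The results concern real observations with known mean, and $y<1$ for the LRT. They are asymptotic: we give no rate of convergence and have not studied finite-sample accuracy.

## Appendix A. A limit theorem for linear spectral statistics

Let $I_y=[(1-\sqrt y)^21_{y<1},(1+\sqrt y)^2]$.

**Theorem A.1.** *Assume $\Sigma_p=I$, (C1), (C2) and (2.1). Any neighborhood of $I_y$ contains all the $\ell_i$ with probability tending to one. Jointly for finitely many $f$ that are analytic near $I_y$ and real on it,*
$$
\sum_if(\ell_i)-pF^{y_n}(f)\Rightarrow-\frac1{2\pi i}\oint_{|w|=\varrho}f\big(1+y-\sqrt y(w+w^{-1})\big)\Phi'(w)\,dw,\tag{A.1}
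$$
*where $\varrho<1$ is close to one and $\Phi$ is defined in (2.3).*

### A.1 Notation and truncation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and nuclear norms. The product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex tensors. Matrices are identified with 2-tensors, and $\operatorname{Tr}$ is the trace of an operator on tensors. For symmetric $R,R'$, the operator $R\otimes R'$ maps $A$ to $RAR'$.

Let $M_k=\mathbb E(XX^T)^{\otimes k}$, so that $\|M_k\|_2^2=\mathbb E(X^TX')^{2k}$. Then
$$
\begin{gathered}
\mathbb E|X^TAX'|^{2k}\le\|A\|^{2k}\|M_k\|_2^2,\qquad \mathbb E|\langle\alpha,X^{\otimes k}\rangle|^2\le\|M_k\|\,\|\alpha\|_2^2,\\
\|\mathbb E[\phi XX^T]\|_2\le\|M_2\|^{1/2}\|\phi\|_{L^2}.
\end{gathered}\tag{A.2}
$$
The first holds because its left side is $\operatorname{Tr}\{M_kA^{\otimes k}M_k(A^*)^{\otimes k}\}$. The second is immediate, and the third is its dual for $k=2$.

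By (C1), there are $\varepsilon_p\to0$ such that $\mathcal B=\{|r|>\varepsilon_pp\}$ satisfies $\mathbb E[r^2;\mathcal B]=o(\varepsilon_p^2p)$. Hence
$$\mathbb P(\mathcal B)=o(1/p),\qquad \mathbb E[|X|^2;\mathcal B]=o(1),\qquad \mathbb E[|X|^4;\mathcal B]=o(p).$$
Let $\tilde X$ have the law of $X$ given $\mathcal B^c$. Put $\Xi=\mathbb E\tilde X\tilde X^T$ and $\hat X=\Xi^{-1/2}\tilde X$. Then $\|\Xi-I\|_1\to0$.

The variable $|\tilde X|^2-|\hat X|^2=\hat X^T(\Xi-I)\hat X$ is uniformly $o(p)$ and is $o(1)$ in $L^1$. It is therefore $o(\sqrt p)$ in $L^2$. Using (A.2), we see that passing from $X$ to $\hat X$ changes each of $\mathbb Er^2$, $M_2$ and $\mathbb E[rXX^T]$ by $o(p)$ in Euclidean norm. For $k\ge3$,
$$
\mathbb E(\tilde X^T\tilde X')^{2k}\le C(\varepsilon p)^{2k-4}p^2+C(2p)^{2k}\,\mathbb P(|X^TX'|>\varepsilon p).
$$
This is $o(p^{2k-2})$ by (C2), and (A.2) transfers the bound to $\hat X$.

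The samples can be coupled so that $X_j=\Xi^{1/2}\hat X_j$ for all $j$ with probability tending to one. Since $\mathbb E\hat S_n^2\preceq CI$, we have $\mathbb E\|A\hat S_n\|_1\le C\|A\|_1$ for deterministic $A$. Hence $\|S_n-\hat S_n\|_1\to0$ in probability. By Lidskii's inequality it suffices to treat $\hat X$. From now on we drop the hat and have
$$
\begin{gathered}
\sup|r|=o(n),\qquad \mathbb Er^2=O(n),\qquad \|M_2\|_2=O(n),\qquad \|M_k\|_2=o(n^{k-1})\ \ (k\ge3),\\
\omega:=\sup_{|u|=1}\mathbb E(u^TX)^4\le\|M_3\|^{1/2}=o(n).
\end{gathered}\tag{A.3}
$$

We keep the original $\Gamma$ and $e_k$. Put $e_0=I/\sqrt p$, let $\Pi_k$ project onto $e_k$, and set
$$
\begin{gathered}
Z_j=X_jX_j^T-I,\qquad \mathsf M=M_2/n,\qquad \mathsf G=\mathsf M-y_n\Pi_0,\\
v=\mathsf GI=\mathbb E[rXX^T]/n,\qquad g_k=y\gamma_k,\qquad v_k=y\sqrt{\gamma_k}\,a_k .
\end{gathered}
$$
Thus $n\mathsf G$ is the covariance operator of $Z_j$, and $\|\mathsf G-\Gamma/n\|_2\to0$. Also $\langle e_k,v\rangle\to v_k$ when $k\ge1$ and $g_k>0$.

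The inequality $|X^TAX|\le|X||AX|$ gives $\|\mathsf M\|\le y+o(1)$, and so $\gamma_1\le1$. By (A.2), $\|v\|_2=O(1)$, so $\|\mathsf Ge_0\|_2\to0$. The $k$-th eigenvalue of $\mathsf G$ is at most $Ck^{-1/2}$. It follows that
$$
\|\mathsf G\|_2^2\to y^2(\nu-1),\qquad \operatorname{Tr}\mathsf M^l\to\sum_{k\ge0}g_k^l\ \ (l\ge3),\qquad \|\mathsf Me_k-g_ke_k\|_2\to0\ \ (k\ge0,\ g_k>0).\tag{A.4}
$$

Let $k_n$ increase to the number, finite or infinite, of positive $\gamma_k$ with $k\ge1$. Below we use finitely many $o(1)$ or $o_P(1)$ estimates that hold for any fixed number of indices $k$. We choose $k_n$ so slowly that they also hold for $k_n$ indices. With $P=\sum_{k=1}^{k_n}\Pi_k$ and $\mathsf B=(1-P)\mathsf G(1-P)$,
$$
\|\mathsf B\|\to0,\qquad \Big\|v-\sum_{k=1}^{k_n}v_ke_k\Big\|_2\to0,\qquad \Big\|\mathsf M-\mathsf B-\sum_{k=0}^{k_n}g_k\Pi_k\Big\|_2\to0 .\tag{A.5}
$$
For the middle claim we used $\|(1-P)v\|_2^2\le\|\mathsf B\|\langle I,\mathsf GI\rangle$.

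### A.2 A priori estimates

Let $z$ lie in a bounded subset of the upper half-plane, and put $\eta=\operatorname{Im}z$. The symbol $\lesssim$ allows a factor $C\eta^{-C}$, uniformly in $z$, $j$ and large $n$. The constants in $O(\cdot)$ are of the same kind.

Let $m$ be the Stieltjes transform of $F^{y_n}$ at $z$, and put $b=1/(1+y_nm)$ and $t=mb$. Then $m=1/(b-z)$, $\operatorname{Im}b\le0$ and $\operatorname{Im}t\ge0$. Moreover $|m|^{\pm1},|b|^{\pm1}\lesssim1$. Taking imaginary parts gives
$$
1-y_n|t|^2=\eta|m|^2/\operatorname{Im}m\ge\eta|m|.\tag{A.6}
$$
Since $z=1+y_n-y_nt-1/t$, we have $\sqrt{y_n}\,t\to w(z)$, the root of $z=1+y-\sqrt y(w+w^{-1})$ in the unit disc.

For $0\le j\le n$ define $s_j=j/n$, $z_j=z-(1-s_j)b$ and
$$
S_j=\frac1n\sum_{i\le j}X_iX_i^T,\qquad R_j=\frac1m(S_j-z_j)^{-1},\qquad H_j=R_j-I .
$$
Then $R_0=I$, $z_n=z$, $\operatorname{Im}z_j\ge\eta$ and $\|R_j\|\lesssim1$. For $j\ge1$ put $d_j=(X_j^TR_{j-1}X_j-p)/n$. Write $\mathbb E_j$ for expectation given $X_1,\dots,X_j$.

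Let $q$ be a convex combination of $y_nm$ and numbers $x^T(A-z_j)^{-1}x/n$ with $A\succeq0$. Since $z_jm=s_jt-1$, we have $\operatorname{Im}q\ge0$ and $\operatorname{Im}(z_jq)\ge0$. Therefore
$$
|1+q|^{-1}\le|z_j|/\eta\lesssim1 .\tag{A.7}
$$

**Lemma A.1.** *For every deterministic positive semidefinite operator $\mathsf A$ on matrices,*
$$\mathbb E\|\mathsf A^{1/2}H_j\|_2^2\lesssim\|\mathsf A\|_2 .$$
*Moreover $\mathbb E|d_j|^2\lesssim1/n$ and, for fixed $z$, $\max_j\mathbb E|d_j|^4=o(1/n)$.*

*Proof.* Fix $j\ge1$. Write $s=s_j$, $G=(S_j-z_j)^{-1}$ and $Q=\mathbb EG$. Let $G_i$ be the same resolvent with $X_i$ removed. Throughout, $x$ ranges over the support of $X$.

*Step 1: fluctuations.* With $c_i=(1+X_i^TG_iX_i/n)^{-1}$,
$$G-G_i=-\frac{c_i}nG_iX_iX_i^TG_i,\qquad G-Q=\sum_{i\le j}(\mathbb E_i-\mathbb E_{i-1})(G-G_i).$$
Orthogonality of the increments and (A.7) give
$$
\mathbb E\|\mathsf A^{1/2}(G-Q)\|_2^2\lesssim\frac1n\mathbb E\operatorname{Tr}\{(G_1\otimes G_1)^*\mathsf A(G_1\otimes G_1)M_2\}\lesssim\|\mathsf A\|_2 .\tag{A.8}
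$$
The same bound holds for $G_1-Q$, because $\|G-G_1\|_2\lesssim1$. For the first claim it remains to show that $\|Q-mI\|_2\lesssim1$.

*Step 2: an approximate equation.* Put
$$c(x)=(1+x^TQx/n)^{-1},\qquad \Lambda=s\,\mathbb E[c(X)XX^T],\qquad \tilde Q=(\Lambda-z_j)^{-1}.$$
As $\operatorname{Im}c\le0$, we have $\|\tilde Q\|\le1/\eta$. The resolvent identity gives $I+z_jQ=s\,\mathbb E[c_1G_1X_1X_1^T]$. By (A.8) with $\mathsf A=M_2$, and by (A.2),
$$\|c_1-c(X_1)\|_{L^2}\lesssim n^{-1/2},\qquad \|\langle A,G_1X_1X_1^T\rangle\|_{L^2}\lesssim n^{1/2}\|A\|_2 .$$
By duality, $\|I+z_jQ-Q\Lambda\|_2\lesssim1$. Multiplying by $\tilde Q$ yields $\|\tilde Q-Q\|_2\lesssim1$.

*Step 3: stability.* Define
$$
\delta(x)=\frac{x^TQx}n-y_nm,\quad \tilde\delta(x)=\frac{x^T(\tilde Q-mI)x}n,\quad \varphi(x)=\frac{\operatorname{Im}x^TQx}n,\quad \tilde\varphi(x)=\frac{\operatorname{Im}x^T\tilde Qx}n .
$$
All four are $O(1)$. By Step 2 and (A.2), both $\delta-\tilde\delta$ and $\varphi-\tilde\varphi$ are $O(n^{-1/2})$ in $L^2$ of the law of $X$. Also $1/\varphi\lesssim1$. This follows from Jensen's inequality, $\mathbb ES_j^2\preceq CI$ and
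$$\operatorname{Im}x^TGx\ge\eta|x|^4/|(S_j-z_j)x|^2 .$$

From $m=1/(sb-z_j)$ and $b-c=bc\delta$ we get
$$
\tilde Q-mI=st\,\tilde Q\,\mathbb E[(c\delta)(X)XX^T],\qquad \operatorname{Im}\tilde Q\succeq s\,\tilde Q\,\mathbb E[(|c|^2\varphi)(X)XX^T]\,\tilde Q^* .
$$
The Cauchy–Schwarz inequality gives
$$
|\tilde\delta(x)|^2\le\tilde\varphi(x)\rho(x),\qquad \rho(x):=\frac{|t|^2}n\,\mathbb E\Big[\frac{|\delta(X)|^2}{\varphi(X)}(X^Tx)^2\Big].
$$
Put $D=\mathbb E[|\delta|^2/\varphi]$. We have $\rho\lesssim1$, $\mathbb E\rho^2\lesssim\mathbb E\rho\lesssim D$, and
$$\mathbb E\rho=y_n|t|^2\,\mathbb E[(1+r/p)|\delta|^2/\varphi]=y_n|t|^2D+O(\sqrt{D/n}).$$
Since $|\delta|^2\le|\tilde\delta|^2+2|\delta||\delta-\tilde\delta|$,
$$
D\le\mathbb E[\rho\tilde\varphi/\varphi]+O(\sqrt{D/n})=y_n|t|^2D+O(\sqrt{D/n}).
$$
By (A.6), $D\lesssim1/n$. The last inequality in (A.2) now gives $\|\tilde Q-mI\|_2\lesssim1$, which proves the first claim. The second follows on taking $\mathsf A=M_2$, because
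$$nd_j=(|X_j|^2-p)+X_j^TH_{j-1}X_j .$$

*Step 4: fourth moments.* Fix $z$, and let $X$ be independent of $G$. By (A.2) and (A.3), both $\mathbb Er^4$ and $\mathbb E|X^T(Q-mI)X|^4$ are $o(n^3)$.

Given $X=x$, apply the Burkholder–Rosenthal inequality to the martingale decomposition of $x^T(G-Q)x$, using
$$|x^T(G-G_i)x|\le Cn^{-1}|x^TG_iX_i|^2 .$$
The predictable quadratic variation is at most $Cn\omega=o(n^2)$. After averaging over $x$, its mean is at most $Cn^{-1}\|M_2\|_2^2=O(n)$. Its second moment is thus $o(n^3)$. The averaged fourth moments of the increments sum to at most $Cn^{-3}\|M_4\|_2^2=o(n^3)$. So $\mathbb E|X^T(G-Q)X|^4=o(n^3)$, uniformly in $j$. ∎

### A.3 Evolution of the resolvent

Write $\Delta$ for the increment from $j-1$ to $j$. Abbreviate $R=R_{j-1}$, $x=RX_j$ and $\theta=t/(1+td_j)$. By (A.7), $|\theta|\lesssim1$, and $t-\theta=t\theta d_j$. Adding $X_j$ turns $R$ into $\check R=R-\theta xx^T/n$. Moving $z_{j-1}$ to $z_j$ then gives
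$$
\Delta R_j=-\frac\theta nxx^T+\frac1nL_j,\qquad L_j=t\check RR_j,\qquad\|L_j\|\lesssim1 .\tag{A.9}
$$

For the rest of this subsection the spectral parameters are fixed. They may lie in either half-plane, by conjugation. We have $L_j-tR^2=t(\check R^2-R^2)+t^2\check R^2R_j/n$. If $A$ is predictable, that is, determined by $X_1,\dots,X_{j-1}$, then expanding $\check R^2$ and using (A.2) gives
$$
\langle A,\Delta R_j\rangle=-\frac tn\langle RAR,Z_j\rangle+\frac{t\theta}n\,d_j\,X_j^TRARX_j+\epsilon_j,\qquad \mathbb E_{j-1}|\epsilon_j|\le Cn^{-3/2}\|A\|_2 .\tag{A.10}
$$
Note that $\mathbb E|X^TAX|^2\le\min(Cn\|A\|_2^2,\ \omega\|A\|_1^2)$ for deterministic $A$. Apply Doob's inequality to the first term of (A.10) and Cauchy–Schwarz to the second. For predictable $A_i$ this yields
$$
\mathbb E\max_j\Big|\sum_{i\le j}\langle A_i,\Delta R_i\rangle\Big|\le
\begin{cases}C\max_i(\mathbb E\|A_i\|_2^2)^{1/2}&\text{in all cases},\\ C\sqrt{\omega/n}=o(1)&\text{if all }\|A_i\|_1\le C.\end{cases}\tag{A.11}
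$$

We write $F_j\simeq F_j'$ if $\mathbb E\max_j|F_j-F'_j|\to0$. The objects $t',R',H',x',\theta'$ belong to a second parameter $z'$. Put $\zeta_{k,j}=\langle e_k,S_j-s_jI\rangle$.

**Lemma A.2.**

*(a) Let $\mathsf D_j=R_j\otimes R_j'-(1-s_jtt'\mathsf M)^{-1}$. Then $\langle A,\mathsf D_jA'\rangle\to0$ in $L^2$, uniformly in $j$ and in deterministic $A,A'$ with $\|A\|_2,\|A'\|_2\le1$.*

*(b) We have $\langle e_0,H_j\rangle\simeq0$. For $k\ge1$ with $g_k>0$,*
$$\langle e_k,H_j\rangle\simeq\frac{-t\zeta_{k,j}+s_jt^2v_k}{1-s_jt^2g_k}.$$

*(c) We have $\langle H_j,\mathsf BH_j'\rangle\simeq yV'(ys_jtt')$, where $V'$ is the derivative of $V$.*

The inverse in (a) is uniformly bounded, by (A.6) and $\|\mathsf M\|\le y+o(1)$.

*Proof.* *A product rule.* Take $q\in\{2,4\}$ spectral parameters, with matrices $R^a$ and numbers $t_a$. Put $\mathsf T^{ab}=R^a\otimes R^b$. For deterministic $q$-tensors $\alpha,\alpha'$ of bounded norm, let $F_j=\langle\alpha,(R^1_j\otimes\cdots\otimes R_j^q)\alpha'\rangle$. We claim that, uniformly in $\alpha,\alpha'$,
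$$
F_j\simeq F_0+\frac1n\sum_{i<j}\sum_{a<b}t_at_b\Big\langle\alpha,\Big\{\mathsf T^{ab}_i\mathsf M\mathsf T_i^{ab}\otimes\bigotimes_{c\ne a,b}R_i^c\Big\}\alpha'\Big\rangle,\tag{A.12}
$$
where the first factor acts on positions $a$ and $b$.

Expand $\Delta F_j$ multilinearly. A term with one increment has the form $\langle A,\Delta R^a_j\rangle$, with $A$ predictable and $\|A\|_1\le C$ by duality. These terms are negligible by (A.11).

In the other terms, split each increment as in (A.9). A term with $k$ rank-one factors and $l$ factors $L_j/n$ is bounded by $Cn^{-k-l}(Y+Y')$. Here $Y$ and $Y'$ are the squared norms of $\alpha$ and $\alpha'$ contracted with the $k$ vectors $R^aX_j$. By (A.2),
$$\mathbb EY\le C\|M_k\|,\qquad \mathbb EY^2\le C\|M_{2k}\|,$$
and likewise for $Y'$, where $\|M_0\|=\|M_1\|=1$. So every term with $k+l\ge2$ is $o(1/n)$ in $L^1$, unless $(k,l)=(2,0)$.

In that case, replacing $\theta_a\theta_b$ by $t_at_b$ costs $n^{-2}\,O(n^{-1/2})\,o(n^{3/2})=o(1/n)$ in $L^1$. The resulting term has second moment $o(1/n)$, so by Doob's inequality it may be replaced by its conditional mean. This proves (A.12).

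*Proof of (a).* Write $\mathsf T_j=R_j\otimes R'_j$ and $\mathsf R_j=(1-s_jtt'\mathsf M)^{-1}$. In operator norm,
$$\mathsf R_j=1+\frac{tt'}n\sum_{i<j}\mathsf R_i\mathsf M\mathsf R_i+O(1/n).$$
Let $\kappa_j$ be the supremum of $\|\langle A,\mathsf D_jA'\rangle\|_{L^2}$ over the stated $A,A'$. Expanding in an eigenbasis of $\mathsf M$ gives
$$
\mathbb E\|\mathsf M\mathsf D_jA'\|_2^2\le\|\mathsf M\|_2^2\kappa_j^2,\qquad \mathbb E\|\mathsf M\mathsf D_j\mathsf M\|_2^2\le\|\mathsf M\|_2^4\kappa_j^2 .\tag{A.13}
$$
The error in (A.12) is bounded, so it also tends to zero in $L^2$. Since $\mathsf{TMT}-\mathsf{RMR}=\mathsf{TMD}+\mathsf{DMR}$, we obtain
$$\kappa_j\le o(1)+\frac Cn\sum_{i<j}\kappa_i .$$
Gronwall's inequality proves (a).

*Proof of (b).* Let $A=e_k$ and $A_j=(1-s_jt^2\mathsf M)A$. Put $E_j=RA_jR-A$. This matrix has bounded Hilbert–Schmidt norm. By (a) and (A.13), uniformly in $j$,
$$\mathbb E|\langle E_j,v\rangle|\to0,\qquad \mathbb E\|\mathsf M^{1/2}E_j\|_2^2\le C\,\mathbb E\|\mathsf ME_j\|_2\to0 .$$

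Use (A.10) with $A_j$. Its middle term may be replaced by its conditional mean with $\theta=t$. Indeed, $\mathbb E|d_j|^4=o(1/n)$, while $X_j^TRA_jRX_j$ has second moment $O(n)$ and fourth moment $o(n^3)$. Since $\mathbb E_{j-1}[d_jX_jX_j^T]=v+\mathsf MH_{j-1}$, we get
$$
\langle A_j,H_j\rangle\simeq\frac1n\sum_{i\le j}\big\{-t\langle A+E_i,Z_i\rangle+t^2\langle A+E_i,v\rangle+t^2\langle E_i,\mathsf MH_{i-1}\rangle\big\}.
$$
The terms containing $E_i$ are negligible, by $\mathsf G\preceq\mathsf M$ and Lemma A.1. By (A.4) and (A.11), the left side is $\simeq(1-s_jt^2g_k)\langle e_k,H_j\rangle$. This proves the claim for $k\ge1$. For $k=0$, both $\zeta_{0,j}$ and $\langle e_0,v\rangle$ are negligible because $\mathbb Er^2=O(n)$.

*Proof of (c).* Take $(R^1,R^2,R^3,R^4)=(R,R,R',R')$ and $\alpha=\alpha'=\mathbb EX^{\otimes4}/n$. This tensor is fully symmetric, and every grouping of its indices into two pairs gives $\mathsf M$. Hence $F_j=\operatorname{Tr}(\mathsf M\mathsf T_j^{12}\mathsf M\mathsf T_j^{34})$, and the bracket in (A.12) equals
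$$\operatorname{Tr}(\mathsf M\mathsf T^{ab}\mathsf M\mathsf T^{ab}\mathsf M\mathsf T^{cd}),$$
where $\{c,d\}$ is the complement of $\{a,b\}$. The second bound in (A.13) lets us replace each $\mathsf T$ in turn by its deterministic approximation. By (A.4), the bracket at time $s$ is, up to $o(1)$ in $L^1$,
$$\sum_{k\ge0}\frac{g_k^3}{(1-st_at_bg_k)^2(1-st_ct_dg_k)} .$$
Integrate in $s$ and use $F_0\to y^2\nu$. The result is
$$
F_j\simeq y^2V''(ys_jtt')+\sum_{k\ge0}\frac{g_k^2}{(1-s_jt^2g_k)(1-s_jt'^2g_k)} .\tag{A.14}
$$

Now expand $\Delta\langle H_j,\mathsf BH_j'\rangle$. The terms with one increment are negligible by (A.11), because Lemma A.1 gives $\mathbb E\|\mathsf BH_j\|_2^2\le C\|\mathsf B^2\|_2\to0$.

For $\langle\Delta R_j,\mathsf B\Delta R'_j\rangle$ use (A.9). We have $\|\mathsf B^{1/2}L_j\|_2^2=o(n)$. The variable $Y=\|\mathsf B^{1/2}(xx^T)\|_2^2$ is the pairing of $X_j^{\otimes4}$ with a predictable tensor of bounded norm. Thus $\mathbb EY=O(n)$ and $\mathbb EY^2=o(n^3)$. By Cauchy–Schwarz, the terms containing $L_j$ or $L'_j$ are $o(1/n)$ in $L^1$. The remaining term is treated as the case $(2,0)$ above. Therefore
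$$
\langle H_j,\mathsf BH'_j\rangle\simeq\frac{tt'}n\sum_{i<j}\operatorname{Tr}(\mathsf M\mathsf T_i^{12}\mathsf B\mathsf T_i^{34}).
$$
By (A.5), the trace equals
$$F_i-\sum_{k=0}^{k_n}g_k\langle\mathsf T_i^{12}e_k,\mathsf M\mathsf T_i^{34}e_k\rangle+o(1).$$
By (A.13) and (A.4), the subtracted sum cancels the series in (A.14), up to $o(1)$ in $L^1$. Integrating $tt'y^2V''(ystt')$ over $[0,s_j]$ proves (c). ∎

### A.4 Proof of Theorem A.1

For nonreal $z$, with principal logarithms, set
$$\Phi_n(z)=\operatorname{tr}\log(S_n-z)-pF^{y_n}(\log(\cdot-z)).$$

*Step 1: expansion.* We have
$$pF^{y_n}(\log(\cdot-z))=-p\log m+n\log(1+y_nm)-pt .$$
Indeed, both sides have derivative $-pm$, and their difference vanishes at infinity.

We telescope $\operatorname{tr}\log(S_j-z_j)$, whose value at $j=0$ is $-p\log m$. Adding $X_j$ increases it by $\log(1+y_nm)+\log(1+td_j)$. Moving the spectral parameter adds
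$$-\frac tn\operatorname{tr}\check R-\frac{t^2}{2n^2}\operatorname{tr}\check R^2+O(n^{-2}).$$
With $R=R_{j-1}$ in the $j$-th summand, it follows that
$$
\Phi_n(z)=\sum_{j=1}^n\Big\{\frac tn\langle R,Z_j\rangle+\log(1+td_j)-td_j+\frac{t\theta}{n^2}X_j^TR^2X_j-\frac{t^2}{2n^2}\operatorname{tr}R^2\Big\}+O(1/n).\tag{A.15}
$$
By (A.7), $|1+utd_j|^{-1}\lesssim1$ for $0\le u\le1$, which controls the Taylor remainders of the logarithm. Also $\langle R,Z_j\rangle/n=d_j-\mathbb E_{j-1}d_j$. Lemma A.1 therefore gives
$$
\mathbb E|\Phi_n(z)|\lesssim1 .\tag{A.16}
$$

Now fix $z$. By Lemma A.1, $\sum_j\mathbb E|d_j|^3$ and $\sum_j\mathbb E|d_j|^4$ tend to zero. So $\log(1+td_j)-td_j$ may be replaced by $-\frac12t^2\,\mathbb E_{j-1}d_j^2$, where
$$
n\,\mathbb E_{j-1}d_j^2=\mathbb Er^2/n+2\langle v,H_{j-1}\rangle+\langle H_{j-1},\mathsf MH_{j-1}\rangle .
$$
The last two terms in (A.15) sum to $\frac12t^2n^{-2}\sum_j\operatorname{tr}R_{j-1}^2+o_P(1)$. By Lemma A.2(a) with $A=A'=e_0$, this equals $-\frac12\log(1-yt^2)+o_P(1)$.

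Put $h_{k,j}=\langle e_k,H_j\rangle$ and $B_n=\operatorname{tr}S_n-p$. Using (A.5), Lemma A.1 and $h_{0,j}\simeq0$, we arrive at
$$
\begin{aligned}
\Phi_n(z)={}&tB_n-\frac{(2+\beta)yt^2}2-\frac12\log(1-yt^2)+\sum_{k=1}^{k_n}\Theta_k\\
&+\mathcal N_n(z)-\frac{t^2}{2n}\sum_{j<n}\langle H_j,\mathsf BH_j\rangle+o_P(1),
\end{aligned}\tag{A.17}
$$
where
$$
\begin{aligned}
\mathcal N_n(z)&=\frac tn\sum_j\langle(1-P)H_{j-1},Z_j\rangle,\\
\Theta_k&=\sum_j\Big\{t\,h_{k,j-1}\Delta\zeta_{k,j}-\frac{t^2}{n}\Big(v_kh_{k,j-1}+\frac{g_k}2h_{k,j-1}^2\Big)\Big\}.
\end{aligned}
$$

*Step 2: the chi-square terms.* Fix $k$. Put $u_j=-t\zeta_{k,j}+s_jt^2v_k$ and $c_j=(1-s_jt^2g_k)^{-1}$. By Lemma A.2(b), with Lenglart's inequality for the martingale part,
$$
\Theta_k=-\sum_j\Big\{c_{j-1}u_{j-1}\Delta u_j+\frac{t^2g_k}{2n}c_{j-1}^2u_{j-1}^2\Big\}+o_P(1).
$$
The increments of $\zeta_{k,\cdot}$ are i.i.d., with $n\mathbb E(\Delta\zeta)^2\to g_k$ and $n\mathbb E(\Delta\zeta)^4\to0$. Hence
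$$\sum_jc_{j-1}(\Delta u_j)^2=-\log(1-t^2g_k)+o_P(1).$$
Since $\Delta c_j=t^2g_kc_jc_{j-1}/n$, summing the increments of $c_ju_j^2/2$ gives
$$
\Theta_k=-\frac{t^2(\zeta_{k,n}-tv_k)^2}{2(1-t^2g_k)}-\frac12\log(1-t^2g_k)+o_P(1).\tag{A.18}
$$
For the tail of the sum, apply Lemma A.1 to the three parts of $\Theta_k$. This gives
$$
\limsup_n\mathbb E\Big|\sum_{k_0<k\le k_n}\Theta_k\Big|\le C\Big(\sum_{k>k_0}g_k^2\Big)^{1/4}+C\Big(\sum_{k>k_0}v_k^2\Big)^{1/2},\tag{A.19}
$$
which tends to zero as $k_0\to\infty$.

*Step 3: the normal terms.* By Lemma A.2(c), the predictable covariation of $\mathcal N_n(z)$ and $\mathcal N_n(z')$ satisfies
$$
\frac{tt'}n\sum_{j<n}\langle H_j,\mathsf BH_j'\rangle\to V(w(z)w(z'))
$$
in probability. This also identifies the last sum in (A.17).

The covariations of $\mathcal N_n(z)$ with $B_n$ and with $\zeta_{k,n}$ tend to zero. This follows from Lemma A.1, since $(1-P)v$ and $(1-P)\mathsf Ge_k$ tend to zero in norm. The covariances of $B_n$ and the $\zeta_{k,n}$ converge to those of $\sqrt y\,\xi_0$ and the $\sqrt{g_k}\,\xi_k$.

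The conditional fourth moments of all the increments have sums tending to zero in probability. For the part involving $PH_{j-1}$, the sum is at most
$$Cn^{-3}\|M_4\|\max_j\|PH_j\|_2^4=o_P(1),$$
by (A.11) and the slow growth of $k_n$. For the other parts, use Lemma A.1 and (A.3).

The martingale CLT [18, Corollary 3.1], applied to real and imaginary parts, now gives
$$\big(B_n,\ \zeta_{k,n},\ \mathcal N_n(z)\big)\Rightarrow\big(\sqrt y\,\xi_0,\ \sqrt{g_k}\,\xi_k,\ \mathcal N(w(z))\big)$$
jointly over finitely many $k$ and $z$. By (A.17)–(A.19), the finite-dimensional laws of $\Phi_n$ converge to those of $\Phi\circ w$. By (A.16) and Montel's theorem, the convergence holds in law in the space of analytic functions on the upper half-plane.

*Step 4: test functions.* Cauchy's estimate and (A.16) give $\mathbb E|\Phi_n'(z)|\le C|\eta|^{-D}$ on bounded sets, for some integer $D$. Choose smooth cutoffs $\chi_0$ and $\chi_1$ with values in $[0,1]$, equal to one near $I_y$ and near $0$ respectively, with $\chi_1$ even. Put
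$$\chi(u+i\eta)=\chi_1(\eta)\sum_{l\le D}\chi_0^{(l)}(u)\frac{(i\eta)^l}{l!}.$$
We take the supports so small that $f$ is analytic near the support of $\chi$. Then $|\bar\partial\chi|\le C|\eta|^D$, and $\bar\partial\chi$ vanishes near $I_y$. For large $n$, the Cauchy–Pompeiu formula gives
$$
\sum_i(\chi_0f)(\ell_i)-pF^{y_n}(f)=-\frac1\pi\int_{\mathbb C}f\,\bar\partial\chi\ \Phi_n'\ d^2z .
$$
The strip $|\eta|<\varepsilon$ contributes at most $C\varepsilon$ in $L^1$. The function $\Phi\circ w$ is analytic outside $I_y$. By Step 3 and Stokes' theorem, the right side converges in law to
$$\frac1{2\pi i}\oint f(z)\,(\Phi\circ w)'(z)\,dz,$$
taken counterclockwise around $I_y$, jointly for finitely many $f$. The substitution $z=1+y-\sqrt y(w+w^{-1})$ reverses the orientation and gives the right side of (A.1).

For $f=1$ the limit is zero, so $\sum_i(1-\chi_0)(\ell_i)\to0$ in probability. Each eigenvalue outside the support of $\chi_0$ contributes one to this sum. Since that support can be taken arbitrarily close to $I_y$, the first assertion of the theorem follows. The cutoff can then be removed, and (A.1) is proved. ∎

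## References

[1] O. Ledoit and M. Wolf. Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *Ann. Statist.* 30 (2002).

[2] Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32 (2004).

[3] G. M. Pan and W. Zhou. Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* 18 (2008).

[4] Q. Wang and J. Yao. On the sphericity test with large-dimensional observations. arXiv:1303.4035.

[5] O. Guédon, A. Lytova, A. Pajor and L. Pastur. The central limit theorem for linear eigenvalue statistics of the sum of independent matrices of rank one. arXiv:1310.2506.

[6] A. Lytova. CLT for linear eigenvalue statistics for a tensor product version of sample covariance matrices. arXiv:1602.08613.

[7] J. Hu, W. Li, Z. Liu and W. Zhou. High-dimensional covariance matrices in elliptical distributions with application to spherical test. arXiv:1803.07793.

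[8] W. Li and J. Yao. On structure testing for component covariance matrices of a high-dimensional mixture. arXiv:1705.04784.

[9] Y. Yin and W. Zhou. Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.

[10] M. Xu, D. Zhang and W. B. Wu. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

[11] W. Hachem, P. Loubaton and J. Najim. A CLT for information-theoretic statistics of Gram random matrices with a given variance profile. *Ann. Appl. Probab.* 18 (2008).

[12] P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24 (2019).

[13] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).

[14] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54 (1995).

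[15] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162 (2005).

[16] H. Dehling and T. Mikosch. Random quadratic forms and the bootstrap for U-statistics. *J. Multivariate Anal.* 51 (1994).

[17] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6 (2000).

[18] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
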